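# Frameville from a Visual Grammar by Slots that Have Two Names

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mjolsness that turns the global assignment variables of a visual grammar into the local match and grouping variables of a Frameville neural net. The setting is the original one: finite index sets, 0/1 variables, and a tree-structured model base with three levels, allowing repeated objects, deleted dots and spurious dots. A slot of an object can be named by its address in the scene, or by its type and the instance that owns it. The two sets of variables record the same choice of slots under these two names, so the correspondence between them is one-to-one. The proof needs one elementary lemma and an induction on the level.

## 1 INTRODUCTION

We reprove the main theorem of (Mjolsness, 1990), which we call "the report". It concerns a grammar in which objects produce clusters, clusters produce dots, and the dots lose their labels. One can explain an image globally, by a matrix $P$ that restores the labels. One can also explain it locally, as in the Frameville networks of (Mjolsness et al., 1989), by match variables $M$ that give each instance a type and grouping variables $ina$ that give it a parent. Theorem 1 of the report says that the two descriptions are equivalent, once the global one is supplied with a numbering of the objects and clusters.

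The only earlier proof we know is the report's, whose author suggested that better notation might shorten it. That proof starts at the dots, factors $P$ twice per level, and carries every constraint through each factorization in both directions. We start at the objects instead. When a level is reached, the level above it already provides a dictionary between addresses and instances, and the change of variables just applies that dictionary. No result of the report is assumed.

Section 2 shows the idea on one cluster. Section 3 states the constraints, proves the theorem, and converts the matching terms of the objective function. Section 4 compares the two proofs and credits earlier ideas.

## 2 EXAMPLE: TWO COPIES OF A MODEL

Suppose objects 1 and 2 are both copies of a model $\alpha$ with a slot $s$, and are held by instances 7 and 4 respectively. Globally we might say "cluster 5 fills slot $s$ of object 2", or $P_{2\alpha s,5}=1$. Locally we say "cluster 5 has type $\alpha s$ and belongs to instance 4", or $M_{\alpha s,5}=ina_{4,5}=1$. Given the entry $P_{2\alpha,4}=1$ from the level above, these statements name the same slot. A requirement that this slot be filled once, or at most once, therefore means the same thing in both descriptions.

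## 3 FRAMEVILLE FROM SLOTS

### 3.1 The Grammar and its Variables

For $\ell=0,1,2,3$ let $X_\ell=\{1,\dots,N_\ell\}$ be the set of *instances* of level $\ell$. Here $X_0$ contains the object numbers $a$, while $X_1,X_2,X_3$ contain the object instances, cluster instances and image dots (the report's $i,j,k$).

The *types* of levels $0,1,2,3$ are the empty word "root" and the words $\alpha$, $\alpha s_2$, $\alpha s_2s_3$, each letter ranging over a finite set. An *address* is a word $at$, where $a\in X_0$ and $t$ is a type. Constants $INA_{t,s}\in\{0,1\}$ tell whether type $t$ has slot $s$. They are arbitrary except that $INA_{\mathrm{root},\alpha}=1$.

All variables take values in $\{0,1\}$. At each level $\ell=1,2,3$ there are three matrices:

- $P^\ell$, with $P_{ats,y}=1$ when $y$ has address $ats$;
- $M^\ell$, with $M_{ts,y}=1$ when $y$ has type $ts$;
- $ina^\ell$, with $ina_{xy}=1$ when $x$ is the parent of $y$.

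In every formula at level $\ell$, we have $y\in X_\ell$ and $x\in X_{\ell-1}$, and the types $ts$ and $t$ have levels $\ell$ and $\ell-1$. Thus $P_{at,x}$ and $M_{t,x}$ are entries of $P^{\ell-1}$ and $M^{\ell-1}$. At level 0 we use the constants $P_{a,x}=\delta_{ax}$ and $M_{\mathrm{root},x}=1$. Two counts will recur:

$$
r_w=\sum_y P_{w,y}\quad(w\text{ an address}),\qquad u_{ts,x}=\sum_y ina_{xy}M_{ts,y}. \tag{1}
$$

The grammar's own variables are $P^3$ and the model choices $C_{a\alpha}$. They obey

$$
\mathcal A:\quad
\begin{gathered}
\text{every row and column of }P^3\text{ has sum at most }1,\\
P_{a\alpha s_2s_3,y}=P_{a\alpha s_2s_3,y}\,C_{a\alpha}\,INA_{\alpha,s_2}\,INA_{\alpha s_2,s_3},
\qquad \sum_\alpha C_{a\alpha}=1.
\end{gathered} \tag{2}
$$

Call $a\alpha$ *live* if $C_{a\alpha}=1$, and $a\alpha s_2$ *live* if $C_{a\alpha}INA_{\alpha,s_2}=1$. For $\ell=1,2$ let $n_\ell(C)$ be the number of live addresses of level $\ell$. For $q\in X_\ell$, let $R^\ell_{w,q}(C)$ be 1 if $w$ is the $q$th of them in lexicographic order, and 0 otherwise. The auxiliary $N_\ell\times N_\ell$ matrices $Q^\ell$, $\ell=1,2$, obey

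$$
\mathcal B:\quad
\sum_q Q^\ell_{yq}\le1,\qquad
\sum_y Q^\ell_{yq}=\begin{cases}1&q\le n_\ell\\0&q>n_\ell,\end{cases}\qquad
\sum_{y,q}Q^\ell_{yq}=n_\ell. \tag{3}
$$

The change of variables is given, for $\ell=1,2,3$, by

$$
\mathcal C:\quad P_{ats,y}=M_{ts,y}\sum_x ina_{xy}P_{at,x}, \tag{4}
$$

and in the other direction by

$$
\mathcal D:\quad
\begin{array}{ll}
(a)& M_{ts,y}=\sum_a P_{ats,y},\\[2pt]
(b)& ina_{xy}=\sum_{a,t,s}P_{ats,y}P_{at,x},\\[2pt]
(c)& P^\ell=R^\ell(Q^\ell)^T\qquad(\ell=1,2\text{ only}).
\end{array} \tag{5}
$$

Finally, the Frameville constraints are

$$
\mathcal E:\quad
\begin{array}{lll}
(a)& \sum_{t,s}M_{ts,y}\le1,\\[2pt]
(b)& \sum_x ina_{xy}\le1,\\[2pt]
(c)& \sum_x ina_{xy}M_{t,x}=\sum_s INA_{t,s}M_{ts,y},\\[2pt]
(d1)& u_{\alpha,a}=C_{a\alpha}\le1&(\ell=1),\\[2pt]
(d2)& u_{ts,x}=INA_{t,s}M_{t,x}&(\ell=2),\\[2pt]
(d3)& u_{ts,x}\le INA_{t,s}M_{t,x}&(\ell=3),\\[2pt]
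(e)& ina_{xy}\le\sum_t M_{t,x},\\[2pt]
(f)& M_{ts,y}=INA_{t,s}M_{ts,y},\\[2pt]
(g)& \sum_y ina_{ay}=1&(\ell=1).
\end{array} \tag{6}
$$

Lines with no level marked apply at all three levels. As in the report, the equality in $(d1)$ defines $C$ from the Frameville variables.

### 3.2 Changing Variables

Fix a level $\ell\ge1$, and suppose the level above it is given and satisfies

$$
P^{\ell-1}\text{ has row and column sums at most }1,\qquad M_{t,x}=\sum_a P_{at,x}. \tag{7}
$$

A *socket* is a slot of a particular instance, that is, a tuple $(a,t,s,x)$ with $P_{at,x}INA_{t,s}=1$. Its *global name* is $ats$ and its *local name* is $(ts,x)$. By (7), each of $at$ and $x$ determines the other, so either name determines the socket. Summing $P_{at,x}INA_{t,s}$ over $x$, or over $a$, shows which names occur:

$$
\begin{aligned}
ats\text{ is a global name}&\iff INA_{t,s}\,r_{at}=1,\\
(ts,x)\text{ is a local name}&\iff INA_{t,s}\,M_{t,x}=1.
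\end{aligned} \tag{8}
$$

At all other indices these products are zero.

**Lemma 1.** Assume (7). Then $\mathcal D(a,b)$ and $\mathcal C$ at level $\ell$ are mutually inverse bijections between

(i) the matrices $P^\ell$ with column sums at most 1 whose nonzero rows are indexed by global names, and

(ii) the pairs $(M^\ell,ina^\ell)$ satisfying $\mathcal E(a,b,c,e,f)$.

Under this correspondence $r_{ats}=u_{ts,x}$ for every socket $(a,t,s,x)$, and each count vanishes at indices that name no socket.

**Proof:** A *filling* assigns to each $y\in X_\ell$ either one socket or nothing. Several $y$ may receive the same socket. We can record a filling in two ways, column by column, writing $\mathbf e$ for a unit vector:

| $y$ receives | global record: column $y$ of $P^\ell$ | local record: columns $y$ of $M^\ell$, $ina^\ell$ |
|---|---|---|
| nothing | $0$ | $0,\ 0$ |
| $(a,t,s,x)$ | $\mathbf e_{ats}$ | $\mathbf e_{ts},\ \mathbf e_x$ |

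Either record determines the filling, since either name determines the socket. The global records are by definition the matrices (i).

The local records are the pairs (ii). To see this, take a pair in (ii). By $(a,b)$, each of its two columns $y$ is zero or a unit vector. If the $ina$ column is zero, then so is the $M$ column, by $(c,f)$. If the $ina$ column is $\mathbf e_x$, then $(e)$ gives a $t$ with $M_{t,x}=1$, and $(c)$ gives an $s$ with $INA_{t,s}M_{ts,y}=1$. So the $M$ column is $\mathbf e_{ts}$, and $(ts,x)$ is a local name by (8). Conversely, zero columns satisfy all five constraints. If $y$ receives $(a,t,s,x)$, then $INA_{t,s}=1$ and column $x$ of $M^{\ell-1}$ is $\mathbf e_t$. Hence $(a,b,e,f)$ hold, and both sides of $(c)$, as vectors indexed by type, equal $\mathbf e_t$.

For a socket $(a,t,s,x)$, row $at$ of $P^{\ell-1}$ is $\mathbf e_x$ and column $x$ is $\mathbf e_{at}$. Therefore $\mathcal D(a,b)$ sends $\mathbf e_{ats}$ to $(\mathbf e_{ts},\mathbf e_x)$, and $\mathcal C$ sends it back. Both preserve zero columns, so they exchange the two records of each filling.

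Lastly, $r_{ats}$ counts the $y$ whose socket has global name $ats$, and $u_{ts,x}$ counts those whose socket has local name $(ts,x)$. This gives the assertion about counts. QED.

**Theorem 1** (Mjolsness, 1990). For any finite index sets and constants $INA$ as in Section 3.1, $\mathcal D$ is a bijection from the 0/1 configurations $(P^3,C,Q^1,Q^2)$ satisfying $\mathcal A\wedge\mathcal B$ onto the 0/1 configurations $(M^\ell,ina^\ell)_{\ell=1,2,3}$ satisfying $\mathcal E$. Its inverse recovers $P^1,P^2,P^3$ by $\mathcal C$, the choices $C$ by $\mathcal E(d1)$, and $Q^\ell$ as $(P^\ell)^TR^\ell(C)$. That is,

$$
\mathcal A\wedge\mathcal B\wedge\mathcal D\iff\mathcal C\wedge\mathcal E. \tag{9}
$$

**Notes.** (1) Our $\mathcal A$–$\mathcal E$ are equations (60)–(64) of the report, with the levels written together. Its $\mathcal E(e1)$ is our $(g)$, and our $(e,f)$ hold automatically at level 1. We label each $R$ by the level of its addresses. (2) The misprinted indices in the report's $\mathcal D(b3,c2,c3)$ are read according to its equations $(58a,c)$. (3) The right side of (9) does not mention $Q$, so from right to left $Q$ is defined by the stated formula, as in the report's equation (59). (4) We do not assume that $N_1$ and $N_2$ are large enough for every choice of $C$.

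**Proof of Theorem 1:**

*Step 1.* We trade $C,Q^1,Q^2$ for $P^1,P^2$. Fix $C$ and $\ell\in\{1,2\}$. Constraint $\mathcal B$ says that $n_\ell\le N_\ell$ and that $Q^\ell$ is the matrix of an injection $\{1,\dots,n_\ell\}\to X_\ell$. Formula $\mathcal D(c)$ renames $q$ as the $q$th live address, and $Q^\ell=(P^\ell)^TR^\ell$ undoes the renaming. So choosing $Q^\ell$ amounts to choosing a $P^\ell$ with column sums at most 1, whose row sums are 1 at live addresses and 0 elsewhere. (If $n_\ell>N_\ell$, neither choice is possible.)

These row sums are $r_{a\alpha}=C_{a\alpha}$ and $r_{a\alpha s_2}=C_{a\alpha}INA_{\alpha,s_2}$. Use the first to eliminate $C$. The solutions of $\mathcal A\wedge\mathcal B$ then correspond bijectively to the triples $(P^1,P^2,P^3)$ with column sums at most 1 and

$$
\mathcal G_1:\ \sum_\alpha r_{a\alpha}=1,\qquad
\mathcal G_2:\ r_{ats}=INA_{t,s}\,r_{at},\qquad
\mathcal G_3:\ r_{ats}\le INA_{t,s}\,r_{at}, \tag{10}
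$$

where $\mathcal G_\ell$ is imposed at level $\ell$.

*Step 2.* We show by induction on $\ell$ that $\mathcal D(a,b)$ and $\mathcal C$ are inverse bijections between the solutions of these constraints through level $\ell$ and the solutions of $\mathcal E$ through level $\ell$. For $\ell=0$ there is nothing to prove.

For $\ell\ge1$, fix corresponding solutions through level $\ell-1$. It suffices to match their extensions to level $\ell$. Condition (7) holds by definition if $\ell=1$. Otherwise it follows from the column bounds, from $\mathcal D(a)$, and from (10), which keeps every row sum at most 1.

Every extension $P^\ell$ lies in set (i) of Lemma 1. At level 1 this is because every $a\alpha$ is a global name, and at levels 2 and 3 it follows from $\mathcal G_\ell$ and (8). By the lemma, it remains only to compare $\mathcal G_\ell$ with $\mathcal E(d,g)$.

For $\ell=1$ the lemma gives $r_{a\alpha}=u_{\alpha,a}$. By $\mathcal E(b,c)$, each $y$ with a parent has exactly one type, so $\sum_\alpha u_{\alpha,a}=\sum_y ina_{ay}$. Thus $\mathcal G_1$ is $\mathcal E(g)$. It implies the inequality in $\mathcal E(d1)$, and the equality there returns the same $C_{a\alpha}=r_{a\alpha}$ as Step 1.

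For $\ell=2,3$, use (8) and the counts in the lemma. At an index that names no socket, both sides of $\mathcal G_\ell$, or of $\mathcal E(d\ell)$, are zero. At the two names of a socket, $\mathcal G_\ell$ and $\mathcal E(d\ell)$ have equal left sides, and both have right side 1. So they are the same condition: every socket is filled exactly once if $\ell=2$, and at most once if $\ell=3$.

This completes the induction. Composing with Step 1 proves the theorem. Q.E.D.

### 3.3 The Objective Function

Fillings also convert the matching terms of the objective. Give each instance $y$ a position $\mathbf z_y$, and each address $w$ the position $\mathbf z_w=\sum_yP_{w,y}\mathbf z_y$. For corresponding configurations and any functions $H^{ts}$, at each level,

$$
\sum_{a,t,s,y}P_{ats,y}\,H^{ts}(\mathbf z_{at},\mathbf z_y)
=\sum_{t,s,x,y}INA_{t,s}\,ina_{xy}\,M_{t,x}\,M_{ts,y}\,H^{ts}(\mathbf z_x,\mathbf z_y). \tag{11}
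$$

Indeed, each side has one term $H^{ts}(\mathbf z_x,\mathbf z_y)$ for every $y$ that receives a socket $(a,t,s,x)$, and no other terms. This gives the report's equations (87)–(89) together. At level 1 its $H$ ignores the first argument.

By Step 1 and Theorem 1, a solution $(P^3,C)$ of $\mathcal A$ with $n_1\le N_1$ and $n_2\le N_2$ is represented by exactly $\prod_{\ell=1}^2N_\ell!/(N_\ell-n_\ell)!$ Frameville configurations. The logarithm of this number is the entropy term in the report's equation (90).

## 4 DISCUSSION

The report's proof rests on two lemmas comprising twenty-five separate derivations, and on analogs of both lemmas with an index removed. It then takes seven steps through eleven intermediate systems of constraints. Much of that work concerns a hybrid matrix $\hat{ina}$, which links the addresses of one level to the instances of the next. Working downward, we never need this matrix. Invertibility follows because both sides record the same filling. The constraints $\mathcal E(d2,d3)$, which occupy most of Steps 3 and 5 in the report, just count the occupants of a socket.

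The argument also explains $\mathcal E(e)$, which the report could not identify in earlier Frameville networks. Suppose a solution has a cluster instance $x$ and a dot $y$, neither of which has a type. Setting $ina_{xy}=1$ preserves every other constraint and changes no $P^\ell$ in $\mathcal C$. Without $\mathcal E(e)$, then, the correspondence would in general fail to be one-to-one.

The theorem, its formulas, the matrices $Q$ and $R$, and the plan of treating one level at a time are due to (Mjolsness, 1990). See (Mjolsness, 1992) for a conference account of the grammatical method. Naming tree nodes by words is classical (Gorn, 1967). Slots and their fillers come from frame systems (Minsky, 1975), and connectionist bindings of fillers to roles are developed in (Smolensky, 1990). Constraint $\mathcal E(c)$ says that taking types commutes with taking parents, and a related view of parsing as a homomorphism from pattern to grammar appears in (Fletcher, 2025). Our contribution is only the proof by two names for one socket. Like the original theorem, it treats a tree of types without $ISA$ links or sibling relations.
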